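# Transfer Meta-Learning: A Single-Letter Characterization of the Minimax Risk and Instance-Optimal Meta-Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *transfer meta-learning*, a hyperparameter is selected using tasks from a source environment and a target environment, and is evaluated on a new target task. Existing information-theoretic analyses bound the risk of given meta-learners. In this paper, we characterize the smallest excess risk that any meta-learner can achieve, for every finite family of base learners and every convex model of meta-environment shift. Convex models include all constraints on the KL divergence or on the log-likelihood ratio between the two environments. The answer is a distortion-rate function, evaluated at a rate determined by the information in one source task and one target task. It is tight up to a factor, in the risk and in the numbers of tasks, that is doubly logarithmic in the number of hyperparameters and logarithmic in the accuracy. Equivalently, up to this factor, the data processing inequality is the only obstruction to transfer. The matching meta-learner is an annealed form of information meta-risk minimization, and the factor in the risk is shown to be unavoidable. For bounded likelihood ratios between the data distributions, we further prove that polynomially many source tasks are as good as exact knowledge of the source, with no increase in the number of target tasks. An example shows that the resulting excess risk can vanish while that of every weighted empirical meta-risk minimizer remains constant.

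## I. Introduction

A meta-learner uses data from related tasks to select a hyperparameter, which determines the base learner that is run on a new task [2]. Jose, Simeone and Durisi [1] introduced *transfer meta-learning*, in which $N$ meta-training tasks come from a source environment and $N'$ come from the target environment that also generates the meta-test task. They bounded the generalization gap through mutual information terms and through the KL divergence, or the log-likelihood ratio, between the environments. They also proposed two meta-learners based on a weighted average of source and target losses: Empirical Meta-Risk Minimization (EMRM) and Information Meta-Risk Minimization (IMRM).

These bounds have no converse, so they leave the basic question open. Given a family of base learners and a model of the shift, what is the smallest risk achievable with $N$ source tasks and $N'$ target tasks? A worst case over all families of base learners does not answer this question, since the value of source tasks depends on how the particular family responds to the admissible shifts.

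There is a simple necessary condition. Let $\theta$ denote the pair of environments, and let $P_\theta$ and $P'_\theta$ be the distributions of one source data set and one target data set. If $\rho_\theta$ is the distribution of the hyperparameter produced by a meta-learner under $\theta$, then the data processing inequality gives

$$
D(\rho_\theta\|\rho_{\theta_0})\le N D(P_\theta\|P_{\theta_0})+N'D(P'_\theta\|P'_{\theta_0})\quad\text{for all }\theta,\theta_0. \tag{1}
$$

Our main result is that this condition is also sufficient, up to logarithmic factors. Take any assignment $\theta\mapsto\rho_\theta$ that satisfies (1), even one defined with full knowledge of $\theta$. Then some meta-learner nearly matches its worst-case risk using data alone. The reason is specific to models that are closed under mixing, as the natural models of shift between task environments are.

### A. Related Work

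Weighted empirical risk minimization for transfer learning was analyzed in [3], and by information-theoretic methods in [4]. Hanneke and Kpotufe [5] obtained minimax rates for classification in terms of VC dimension and transfer exponents. Lower bounds for particular meta-learning models appear in [6], [7]. Mansour *et al.* [8] showed that the number of target samples need not depend on the size of the hypothesis class when the target is a mixture of a few observed source domains.

Our lower bound is the classical mutual information method [9], whose application to excess risk was studied in [10]. The question is when this method is tight. Tightness is known for losses comparable to the Hellinger or KL distance, under entropy conditions [11]. For a *single* linear functional over a convex model, two-point lower bounds are tight [12]–[14]. For general decision problems over convex models, the closest result known to us is that of Chen *et al.* [15], which also covers interactive problems. It places the sample complexity between roughly the maximum and the product of two complexity measures, and so leaves a polynomial gap. In the non-interactive setting, Theorem III.1 gives a characterization with only logarithmic gaps.

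Several earlier ideas enter the proofs. Averaging the model conditionally on the comparator is due to Russo and Van Roy [16], and compressing the comparator by rate-distortion theory appears in [17]. The one-step program in Section IV is a form of exploration by optimization [18], [19]. The new ingredient is to use a free energy as the loss of this program and to iterate over geometrically increasing temperatures. Step 3 of Appendix D is a version of the equivalence between adaptive and oblivious adversaries of Blanc and Valiant [20], and uses correlation rounding [21]. We include its proof.

### B. Main Contributions

1. We characterize the minimax excess meta-risk by a single-letter expression, up to logarithmic factors, for every convex model of shift and all $N$ and $N'$ (Theorem III.1). The upper bound is attained by a new meta-learner, *annealed IMRM*.
2. We show that the factor lost in the risk is optimal up to a constant (Theorem III.4).
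3. For bounded likelihood ratios, we construct one meta-learner that competes, at every source distribution, with the best meta-learner designed for that distribution. It uses the same number of target tasks and polynomially many source tasks (Theorem V.1).
4. We exhibit a problem on which this meta-learner has excess risk $O(1/\sqrt{N'})$, while EMRM has constant excess risk for every choice of weight (Section VI).

### C. Notation

Logarithms are natural. We write $D(\cdot\|\cdot)$ for the KL divergence and $I(\cdot\,;\cdot)$ for mutual information, with the convention $0\cdot\infty=0$. The notation $P'\le\Gamma P$ means that the inequality holds for every event. All priors are finitely supported. The symbols $C$, $c$ and $O(\cdot)$ refer to absolute constants.

## II. Problem Formulation

### A. Transfer Meta-Learning

Each task $\tau\in\mathcal T$ has a data distribution $P_{Z|\tau}$ on a finite set $\mathcal Z$. No bound below depends on the size of $\mathcal Z$ or of $\mathcal T$. Each hyperparameter $u$ in a finite set $\mathcal U$, with $|\mathcal U|\ge2$, specifies an arbitrary base learner $P_{W|Z^M,u}$. For a loss $l(w,z)\in[0,1]$, let

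$$
\bar l(u|\tau)=\mathbb E[l(W,Z)]
$$

be the test loss of this base learner when it is trained on $M$ samples from task $\tau$ and tested on an independent sample.

Each meta-training task contributes a data set $X=Z^n$ of $n$ independent samples. The setting of [1] has $n=M$. For a pair $\theta=(P_T,P'_T)$ of source and target task distributions, $P_\theta$ and $P'_\theta$ denote the corresponding distributions of $X$. The *transfer meta-generalization loss* and the *excess meta-risk* are

$$
\mathcal L_\theta(u)=\mathbb E_{P'_T}[\bar l(u|T)],\qquad
\mathcal E_\theta(u)=\mathcal L_\theta(u)-\min_{v\in\mathcal U}\mathcal L_\theta(v).
$$

A meta-learner maps $N$ source data sets and $N'$ target data sets, all independent, to a random hyperparameter $U$. Given a set $\mathcal C$ of admissible pairs $\theta$, the *minimax excess meta-risk* is

$$
R(N,N')=\inf_{\text{meta-learners}}\ \sup_{\theta\in\mathcal C}\ \mathbb E_\theta[\mathcal E_\theta(U)].
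$$

### B. Models of Meta-Environment Shift

**Assumption II.1.** The set $\mathcal C$ is convex, and the maps $\theta\mapsto P_\theta$, $\theta\mapsto P'_\theta$ and $\theta\mapsto\mathcal L_\theta(u)\in[0,1]$ are affine.

For pairs of task environments, the three maps are always affine, whatever the tasks and base learners are. Convexity holds for the constraint $D(P_\theta\|P'_\theta)\le D_0$ and for the constraint $|\log(dP_T/dP'_T)|\le\log\Gamma$. These correspond to the two measures of shift in [1].

More generally, convexity holds for a bound on any $f$-divergence, in either direction, between the task distributions or between the data distributions. It is preserved when convex prior knowledge is added, including exact knowledge of the source. Unknown per-task distributions are covered by letting $\mathcal T$ be the set of all distributions on $\mathcal Z$. Sections III and IV use nothing beyond Assumption II.1.

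## III. Information-Theoretic Characterization of the Minimax Excess Meta-Risk

### A. Single-Letter Quantities

Fix $N,N'\ge0$ with $N+N'\ge1$. For a prior $\pi$ on $\mathcal C$, let $\Theta\sim\pi$, $X\sim P_\Theta$ and $X'\sim P'_\Theta$, and define the information budget

$$
\mathcal I_\pi=N\,I(\Theta;X)+N'I(\Theta;X').
$$

**Definition III.1.** The *information meta-risk* is

$$
\Phi(N,N')=\sup_\pi\ \min_{P_{U|\Theta}:\ I(\Theta;U)\le\mathcal I_\pi}\mathbb E[\mathcal E_\Theta(U)]. \tag{2}
$$

The *data-processing meta-risk* is

$$
\Lambda(N,N')=\inf_{\rho}\ \sup_{\theta\in\mathcal C}\mathbb E_{U\sim\rho_\theta}[\mathcal E_\theta(U)],
$$

where the infimum is over all maps $\theta\mapsto\rho_\theta$ that satisfy (1) on $\mathcal C$.

Neither quantity involves a meta-learner or the joint distribution of several data sets. In both, the hyperparameter is drawn with direct access to the true environments, subject only to an information constraint.

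### B. Bounds on the Minimax Excess Meta-Risk

Let

$$
H=\max\Big\{1,\ \min\big\{\log|\mathcal U|,\ \sup_\pi\mathcal I_\pi\big\}\Big\}.
$$

**Theorem III.1.** Under Assumption II.1,

$$
\Phi(N,N')\le\Lambda(N,N')\le R(N,N'). \tag{3}
$$

Conversely, for all integers $r\ge2$ and $L\ge1$,

$$
R(3rLN,\,3rLN')\le(L+1)\,\Phi(N,N')+2\sqrt{H/r^L}. \tag{4}
$$

*Proof:* See Appendix B.

The remainder in (4) decays exponentially in $L$, so a small $L$ suffices. Taking $r=2$ gives the following form.

**Corollary III.2.** For $\epsilon\in(0,1)$ and $L=\lceil\log_2(4H/\epsilon^2)\rceil$,

$$
\frac{R(6LN,6LN')-\epsilon}{L+1}\le\Phi(N,N')\le R(N,N').
$$

We always have $L=O(1+\log\log|\mathcal U|+\log(1/\epsilon))$. Suppose in addition that the source data distribution $P$ is known and that $D(P'_\theta\|P)\le D_0$ on $\mathcal C$. Then $\mathcal I_\pi\le N'D_0$, and $L$ is bounded independently of $|\mathcal U|$.

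The theorem also shows that, up to these factors, the data affect the minimax risk only through pairwise KL divergences.

**Corollary III.3.** Let $(\tilde P_\theta)_{\theta\in\mathcal C}$ be any family of distributions such that $D(\tilde P_\theta\|\tilde P_{\theta_0})$ is at most the right-hand side of (1) for all $\theta,\theta_0\in\mathcal C$. Let $\tilde R$ be the minimax excess meta-risk from one observation of $\tilde P_\theta$. With $L$ as in Corollary III.2,

$$
R(6LN,6LN')\le(L+1)\tilde R+\epsilon .
$$

*Proof:* By data processing, the output distributions of any decision rule for $(\tilde P_\theta)$ satisfy (1). Hence $\Lambda(N,N')\le\tilde R$, and Theorem III.1 applies. ∎

The corollary does not require that an observation of $\tilde P_\theta$ can be simulated from the meta-training data.

*Remark III.1.* Convexity cannot be dropped. Let $\mathcal U=\{0,1\}$, and let the target distribution be uniform either on a set of $2\nu$ points or on an arbitrary subset of $\nu$ of them. The loss is zero for the hyperparameter that names the correct case, and one for the other. The divergence between distributions from different cases is at least $\log2$. For $\epsilon<1/2$, the map that errs with probability $\epsilon$ therefore satisfies (1) once $N'\ge\log_2(1/\epsilon)$. However, $R(0,N')\to1/2$ as $\nu\to\infty$ for every fixed $N'$. Indeed, when the subset is uniformly random, a sample without repetitions has the same distribution in both cases.

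### C. Optimality of the Logarithmic Factor

**Theorem III.4.** For all integers $L,N_1\ge1$, there is a transfer meta-learning problem satisfying Assumption II.1 for which

$$
\log|\mathcal U|\le(32N_1)^L,\qquad \Phi(0,L^2+1)\le\frac3L,\qquad R(0,N_1)\ge\frac14 .
$$

*Proof:* See Appendix C.

To compare with (4), take $N'=L^2+1$ and $N_1=6rLN'$, and apply (4) with $2L$ in place of $L$. As $r\to\infty$, it gives $R(0,N_1)\le(2L+1)\Phi(0,N')+o(1)$. Theorem III.4 gives $R(0,N_1)\ge1/4\ge(L/12)\Phi(0,N')$. The factor multiplying $\Phi$ in (4) is therefore optimal up to a constant.

## IV. Annealed Information Meta-Risk Minimization

In this section, we describe the meta-learner that attains (4). We abbreviate $\Phi=\Phi(N,N')$ and $k=N+N'$.

### A. Free Energy and the One-Step Program

A *tagged observation* $Y$ is obtained by requesting a source data set with probability $N/k$, and a target data set otherwise. The type of request is recorded in $Y$. The distribution of $Y$ is affine in $\theta$, and for every prior $\pi$,

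$$
k\,I(\Theta;Y)=\mathcal I_\pi. \tag{5}
$$

For a hyper-prior $\mu$ on $\mathcal U$ and a temperature $\lambda>0$, define the *free energy*

$$
F_\lambda(\theta,\mu)=\min_\rho\big\{\mathbb E_\rho[\mathcal L_\theta(U)]+\lambda D(\rho\|\mu)\big\}
=-\lambda\log\sum_u\mu(u)e^{-\mathcal L_\theta(u)/\lambda}. \tag{6}
$$

This is the population counterpart of the information risk minimized in [22] and [1]. It is concave in $\theta$ and convex in $\mu$.

For a strictly positive distribution $q$ on $\mathcal U$ and a strictly positive kernel $K(v|y)$, let

$$
\Psi_{\lambda,q}(\mu,K)=\sup_{\theta\in\mathcal C,\ v\in\mathcal U}\Big\{F_\lambda(\theta,\mu)-\mathcal L_\theta(v)-\lambda k\,\mathbb E_\theta\Big[\log\frac{K(v|Y)}{q(v)}\Big]\Big\}. \tag{7}
$$

This function is convex in $(\mu,K)$. If it is small, then whenever $v$ has a much smaller loss than the free energy of $\mu$, the update from $q$ to $K(\cdot|Y)$ increases the expected log-weight of $v$.

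**Lemma IV.1.** For every $\lambda>0$ and every strictly positive $q$,

$$
\inf_{\mu,K}\Psi_{\lambda,q}(\mu,K)\le\Phi, \tag{8}
$$

$$
\inf_\mu\ \sup_{\theta\in\mathcal C}\big\{F_\lambda(\theta,\mu)-\min_u\mathcal L_\theta(u)\big\}\le\Phi+\lambda H, \tag{9}
$$

where the infima are over strictly positive $\mu$ and $K$.

*Proof:* See Appendix A.

### B. The Meta-Learner

Fix a tolerance $\delta>0$, and set $\lambda_0=(8r^LH)^{-1/2}$ and $\lambda_t=r^t\lambda_0$. *Annealed IMRM* proceeds as follows.

1. Choose $\mu^{(0)}$ within $\delta$ of the infimum in (9), with $\lambda=\lambda_0$.
2. For each stage $t=1,\dots,L$:
   - Set $q_1=\mu^{(t-1)}$.
   - For $i=1,\dots,rk$, choose $(\mu_i,K_i)$ within $\delta$ of the infimum of $\Psi_{\lambda_t,q_i}$. Then draw a fresh tagged observation $Y_i$ and set $q_{i+1}=K_i(\cdot|Y_i)$.
   - Set $\mu^{(t)}=(rk)^{-1}\sum_i\mu_i$.
3. Output $U\sim\mu^{(L)}$.

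**Lemma IV.2.** For every $\theta\in\mathcal C$ and $t=1,\dots,L$,

$$
\mathbb E_\theta\big[F_{\lambda_t}(\theta,\mu^{(t)})\big]\le\mathbb E_\theta\big[F_{\lambda_{t-1}}(\theta,\mu^{(t-1)})\big]+\Phi+\delta .
$$

*Proof:* See Appendix A.

The temperature rises from stage to stage. At a low temperature, a small free energy only says that the hyper-prior gives good hyperparameters an exponentially small mass. At a high temperature, it says that a typical draw from the hyper-prior is good. Each stage thus divides the missing information by $r$, at a cost of $\Phi$ in risk.

## V. Instance-Optimal Transfer from Finitely Many Source Tasks

The most demanding benchmark is obtained by fixing the source in $\mathcal C$ at its true value. We now show that it can be attained without knowing that value, even when the source distribution is far too large to estimate.

Let $n\ge M+1$ and $B=\lfloor n/(M+1)\rfloor$. Form $B$ disjoint blocks of $M+1$ samples from a data set $X$. In each block, train base learner $u$ on $M$ samples and evaluate its expected loss on the remaining one. Let $f_u(X)\in[0,1]$ be the average over the blocks, so that $\mathcal L_\theta(u)=\mathbb E_{P'_\theta}[f_u(X)]$.

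For a source data distribution $P$ and $\Gamma\ge1$, let

$$
\mathcal B_\Gamma(P)=\{P':P'\le\Gamma P\}.
$$

This set contains the data distribution of every target environment with $P'_T\le\Gamma P_T$. With the loss $\mathbb E_{P'}[f_u(X)]$, it satisfies Assumption II.1. Denote its excess meta-risk by $\mathcal E_{P'}$, its minimax risk by $R_P(N')$ and its information meta-risk by $\Phi_P(N')$. The meta-learner in the definition of $R_P$ may depend on $P$, so source data are of no further use to it.

The *pooled meta-learner* depends on an integer $s\approx N/\Gamma$, specified in Appendix D.

1. Shuffle all $N+N'$ data sets uniformly into one list $S$.
2. Consider the following finite game. An adversary chooses a set $A$ of $s$ positions in $S$. A player sees $N'$ positions drawn from $A$ without replacement and selects $u$. The player pays
$$
\hat{\mathcal E}_A(u)=\frac1s\sum_{i\in A}f_u(S_i)-\min_v\frac1s\sum_{i\in A}f_v(S_i).
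$$
3. Compute a minimax strategy for the player from $S$ alone, and apply it to the positions of the target data sets.

**Theorem V.1.** Let $N,N'\ge1$. For every $P$ and every $P'\in\mathcal B_\Gamma(P)$, the pooled meta-learner satisfies

$$
\mathbb E[\mathcal E_{P'}(U)]\le R_P(N')+CN'\left(\frac{\Gamma^3\log(|\mathcal U|N)}{N}\right)^{1/4}. \tag{10}
$$

*Proof:* See Appendix D.

The coefficient of $R_P(N')$ is one, and both sides use the same number of target tasks. Combining (10) with Corollary III.2 gives the following picture at every source $P$. No meta-learner with $N'$ target tasks has worst-case risk below $\Phi_P(N')$ on $\mathcal B_\Gamma(P)$, however many source tasks it has. With $6LN'$ target tasks and polynomially many source tasks, the pooled meta-learner has risk at most $(L+1)\Phi_P(N')+2\epsilon$.

The set $\mathcal B_\Gamma(P)$ also contains distributions that do not arise from a shift of the tasks. The resulting cost vanishes as $B$ grows. Let $R^\circ(N')$ be the minimax risk over $\{P'_T\le\Gamma P_T\}$ of an oracle that knows $P_T$ and $P_{Z|T}$ and observes the *identities* of $N'$ target tasks.

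**Corollary V.2.** The bound (10) remains valid with $R_P(N')$ replaced by $R^\circ(N')+\sqrt{2\log\Gamma/B}$.

*Proof:* See Appendix E.

## VI. Examples

### A. Bernoulli Tasks

As in [1], let $Z\sim\mathrm{Bern}(\tau)$, $n=M$ and $P_T=\mathrm{Beta}(a,b)$. We take the source as known and allow every target with density $h=dP'_T/dP_T\le\Gamma$. Let $h_j$ be the coefficients of $h$ in the orthonormal polynomials of $P_T$, and let $g(x)=\mathbb E[h(T)|X=x]$ be the likelihood ratio of the data.

These polynomials diagonalize the operator $h\mapsto\mathbb E[\,\mathbb E[h(T)|X]\,|\,T]$, with eigenvalues [23]

$$
\sigma_j^2=\prod_{i=0}^{j-1}\frac{M-i}{M+a+b+i}.
$$

Since $x\log x$ is $1/\Gamma$-strongly convex on $[0,\Gamma]$, any two targets $h$ and $\tilde h$ satisfy

$$
D(P'_h\|P'_{\tilde h})\ge\frac{\mathbb E_P[(g-\tilde g)^2]}{2\Gamma}=\frac1{2\Gamma}\sum_{j=1}^M\sigma_j^2(h_j-\tilde h_j)^2 .
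$$

Corollary III.3 therefore applies to the Gaussian sequence model

$$
y_j=\sigma_jh_j+\sqrt{\Gamma/N'}\,\zeta_j,\qquad j=1,\dots,M,
$$

where the $\zeta_j$ are independent standard normal variables. For every finite family of base learners, a risk $\tilde R$ in this model yields a risk $(L+1)\tilde R+\epsilon$ from $6LN'$ actual target tasks, where $L=O(\log((2+N'\log\Gamma)/\epsilon))$. No smoothness of $h$ and no relation between $N'$ and $M$ is needed.

### B. Comparison with Weighted Meta-Training Losses

Let $N\ge1$, $N'\ge2$, $\eta=1/(4N')$ and $\mathcal U=\{1,\dots,J\}$ with $J=10\eta^{-N'}+1$. Every task is a point mass on a vector $z\in\{0,\frac14,\frac12,1\}^J$. Base learner $u$ outputs $W=u$, and $l(u,z)=z_u$.

Under the source environment, the coordinates of $z$ are independent. One unknown coordinate $j$ is uniform on $\{\frac14,1\}$. Every other coordinate, called a *decoy*, equals $0$, $\frac14$ or $\frac12$ with probabilities $\eta$, $\eta$ and $1-2\eta$. We take $\Gamma=2$.

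*The pooled meta-learner succeeds.* Under any admissible target, every decoy has loss in $[\frac12-\frac32\eta,\frac12]$. A rule that knows $j$ can select it if its empirical target loss is below $\frac12$, and select a decoy otherwise. Hence

$$
R_P(N')\le\frac{3}{8\sqrt{N'}}+\frac{3\eta}2\le\frac1{\sqrt{N'}}.
$$

Since $\log J=O(N'\log N')$, Theorem V.1 gives an excess risk of at most $2/\sqrt{N'}$ once $N\ge C(N')^8$.

*Weighted losses fail.* Let the target be the source conditioned on $z_j=\frac14$. Every decoy then has excess risk $\frac14-\frac34\eta\ge\frac5{32}$. With probability at least $1-e^{-10}$, some decoy has loss zero on all target tasks. Independently, with probability at least $\frac12$, the empirical source loss of $j$ exceeds $\frac12$, and hence exceeds that of every decoy.

On these two events, a decoy is strictly better than $j$ under every weighting of the source and target losses. EMRM then selects a decoy. IMRM with a uniform hyper-prior and priors $Q_{W|u}=\delta_u$ does so with probability at least $\frac12$. Both have excess risk at least $1/30$, for every $N$ and every weight, including weights chosen from the data.

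*Both kinds of data are needed.* The target above is bounded by $\eta^{-1}$ times the distribution in which all coordinates are decoys. A rule that ignores the source therefore finds $j$ with probability at most $\eta^{-N'}/J\le1/10$, on average over $j$. A rule that ignores the target has constant excess risk on this target or on the one conditioned on $z_j=1$.

## VII. Conclusions

For every convex model of meta-environment shift, the minimax excess meta-risk is determined up to logarithmic factors by the single-letter expression (2), or equivalently by the data processing constraint (1). For bounded likelihood ratios, the risk achievable with a known source data distribution is also achievable from polynomially many source tasks.

Some limitations remain. The factor $L+1$ multiplies the risk, so the characterization does not fix the number of tasks when the risk decays only logarithmically. Theorem III.4 shows that this is inherent in (2). We have not optimized the polynomial in (10). Finally, annealed IMRM solves convex programs whose size grows with $|\mathcal U|$ and with the data alphabet, and the pooled meta-learner solves an exponentially large game. Efficient versions for structured families of base learners are left for future work.

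## Appendix A: Proofs of Lemma IV.1 and Lemma IV.2

We use the following minimax theorem [24]. Let $\mathcal D$ be compact and convex, and let $\mathcal Q$ be convex. If a real function on $\mathcal D\times\mathcal Q$ is continuous and convex in its first argument and affine in its second, then $\min_{\mathcal D}\sup_{\mathcal Q}=\sup_{\mathcal Q}\min_{\mathcal D}$.

*Proof of (8).* Let $\psi(\mu,K;\theta,v)$ be the expression in braces in (7). Fix a finitely supported distribution of $(\Theta,V)$ on $\mathcal C\times\mathcal U$. We first find $(\mu,K)$, not necessarily strictly positive, with $\mathbb E[\psi(\mu,K;\Theta,V)]\le\Phi$.

Let $\bar\Theta=\mathbb E[\Theta|V]$, which lies in $\mathcal C$ by convexity. Let $Y$ be a tagged observation generated from $\Theta$. Since the observation model is affine, the distribution of $Y$ given $V$ is that of a tagged observation generated from $\bar\Theta$. Choose $K=P_{V|Y}$. Then

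$$
\mathbb E\Big[\log\frac{K(V|Y)}{q(V)}\Big]=I(V;Y)+D(P_V\|q)\ge I(\bar\Theta;Y). \tag{11}
$$

Apply (2) and (5) to the distribution of $\bar\Theta$. This gives a kernel $P_{U|\bar\Theta}$ with

$$
\mathbb E[\mathcal E_{\bar\Theta}(U)]\le\Phi,\qquad I(\bar\Theta;U)\le kI(\bar\Theta;Y).
$$

Choose $\mu=P_U$. By concavity of $F_\lambda$ in $\theta$, and then by (6) with $\rho=P_{U|\bar\Theta}$,

$$
\begin{aligned}
\mathbb E[F_\lambda(\Theta,\mu)]&\le\mathbb E[F_\lambda(\bar\Theta,\mu)]\\
&\le\mathbb E[\mathcal L_{\bar\Theta}(U)]+\lambda I(\bar\Theta;U)\\
&\le\mathbb E[\mathcal L_{\bar\Theta}(V)]+\Phi+\lambda kI(\bar\Theta;Y).
\end{aligned} \tag{12}
$$

The loss is affine, so $\mathbb E[\mathcal L_{\bar\Theta}(V)]=\mathbb E[\mathcal L_\Theta(V)]$. Thus (11) and (12) give $\mathbb E[\psi]\le\Phi$.

For $\gamma\in(0,1)$, let $\mathcal D_\gamma$ be the compact convex set of pairs with $\mu\ge\gamma q$ and $K(\cdot|y)\ge\gamma q$ for all $y$. Mixing the above $\mu$ and $K$ with $q$, with weight $\gamma$ on $q$, gives a pair in $\mathcal D_\gamma$. It increases $\mathbb E[\psi]$ by at most $\lambda(1+k)\log\frac1{1-\gamma}$. Since $\psi$ is continuous and convex on $\mathcal D_\gamma$, the minimax theorem yields

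$$
\min_{\mathcal D_\gamma}\Psi_{\lambda,q}\le\Phi+\lambda(1+k)\log\frac1{1-\gamma}.
$$

Letting $\gamma\to0$ proves (8).

*Proof of (9).* The uniform $\mu$ gives the bound $\lambda\log|\mathcal U|$. For any prior $\pi$, take the minimizing kernel in (2) and $\mu=P_U$. By (6),

$$
\mathbb E\big[F_\lambda(\Theta,\mu)-\min_u\mathcal L_\Theta(u)\big]\le\Phi+\lambda\mathcal I_\pi .
$$

The same mixing and minimax argument gives the bound $\Phi+\lambda\sup_\pi\mathcal I_\pi$. The smaller of the two bounds is at most $\Phi+\lambda H$. ∎

*Proof of Lemma IV.2.* Condition on all observations before stage $t$, and fix a distribution $\rho$ on $\mathcal U$. By (8), for every step $i$ and every $v$,

$$
F_{\lambda_t}(\theta,\mu_i)\le\mathcal L_\theta(v)+\Phi+\delta+\lambda_tk\,\mathbb E_\theta\Big[\log\frac{q_{i+1}(v)}{q_i(v)}\,\Big|\,Y_1,\dots,Y_{i-1}\Big].
$$

Average over $v\sim\rho$ and over the $rk$ steps, and take expectations. The logarithms telescope, and

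$$
\sum_v\rho(v)\log\frac{q_{rk+1}(v)}{q_1(v)}=D(\rho\|q_1)-D(\rho\|q_{rk+1})\le D(\rho\|\mu^{(t-1)}).
$$

By convexity of $F_{\lambda_t}$ in $\mu$, we obtain

$$
\mathbb E_\theta[F_{\lambda_t}(\theta,\mu^{(t)})]\le\mathbb E_\rho[\mathcal L_\theta(U)]+\frac{\lambda_t}{r}D(\rho\|\mu^{(t-1)})+\Phi+\delta .
$$

Since $\lambda_t/r=\lambda_{t-1}$, minimizing over $\rho$ and removing the conditioning proves the lemma. ∎

## Appendix B: Proof of Theorem III.1

Every meta-learner satisfies (1), so $\Lambda\le R$. Now let $\rho$ satisfy (1), let $\pi$ be a prior, and draw $U\sim\rho_\Theta$. The point $\theta_0=\mathbb E[\Theta]$ lies in $\mathcal C$, and $P_{\theta_0}$ and $P'_{\theta_0}$ are the marginal distributions of $X$ and $X'$. Hence

$$
I(\Theta;U)\le\mathbb E[D(\rho_\Theta\|\rho_{\theta_0})]\le\mathcal I_\pi .
$$

The kernel $\rho$ is therefore feasible in (2), and $\Phi\le\Lambda$. This proves (3).

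To prove (4), first run annealed IMRM with an unlimited supply of data sets. Hoeffding's lemma gives $\mathbb E_\mu[\mathcal L_\theta(U)]\le F_\lambda(\theta,\mu)+1/(8\lambda)$. Apply this to $\mu^{(L)}$, use Lemma IV.2 for each stage, and finish with (9). We get

$$
\mathbb E_\theta[\mathcal E_\theta(U)]\le(L+1)(\Phi+\delta)+\lambda_0H+\frac1{8\lambda_L}
=(L+1)(\Phi+\delta)+\sqrt{\frac{H}{2r^L}}.
$$

The number of source requests is binomial with mean $rLN$. If $N\ge1$, the Chernoff bound shows that it exceeds $3rLN$ with probability at most $(e^2/27)^{rLN}\le e^{-rL}$. If $N=0$, there are no source requests. The same holds for target requests.

With $3rLN$ source and $3rLN'$ target data sets, let the meta-learner output an arbitrary hyperparameter if either supply runs out. This adds at most $2e^{-rL}\le r^{-L/2}$ to the risk. Using $H\ge1$ and letting $\delta\to0$ gives (4). ∎

## Appendix C: Proof of Theorem III.4

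*Construction.* Let $\nu=2N_1$ and $m_t=(16\nu)^{t-1}$. A task $\tau$ consists of $L$ binary tables, where table $t$ has $m_t$ rows and $\nu$ columns. A sample reveals one uniformly chosen cell in each row, together with its value. The choices are independent across rows. We take $M=n=1$.

Hyperparameters have the same form as tasks, and the base learner outputs $W=u$. The loss is the fraction of revealed cells at which $u$ is wrong, computed within each table and then averaged over the tables. Thus $\bar l(u|\tau)$ is the average of the $L$ normalized Hamming distances. The source environment is fixed, and all target environments are admissible. Finally, $\log|\mathcal U|\le2\nu m_L\le(32N_1)^L$.

*Lower bound on $R$.* Let the target be a point mass on a uniformly random task, so that the optimal loss is zero. After $N_1$ observations, each cell is unseen with probability at least $1-N_1/\nu=1/2$. An unseen cell is guessed wrongly with probability $1/2$. Hence $R(0,N_1)\ge1/4$.

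*Upper bound on $\Phi$.* Fix a prior. Write $X=(X_i)_i$ for one target data set, listed row by row across all tables, and set $I=I(\Theta;X)$. For a cell $(i,c)$, define

$$
p_{ic}=\mathbb P(T_{ic}=1|\Theta),\qquad g_{ic}(X)=\mathbb P(T_{ic}=1|X_{<i}),\qquad \bar g_{ic}=\mathbb E[g_{ic}(X)|\Theta].
$$

The chain rule, Pinsker's inequality and Jensen's inequality give

$$
I=\frac1\nu\sum_{i,c}I(\Theta;T_{ic}|X_{<i})\ge\frac2\nu\sum_{i,c}\mathbb E[(p_{ic}-\bar g_{ic})^2]. \tag{13}
$$

Let $t^*$ be the least $t$ with $\nu(m_1+\dots+m_t)>I$. If there is none, the optimal hyperparameter has entropy at most $I$, and the minimum in (2) is zero. Otherwise $I<2\nu m_{t^*}$, and we define $P_{U|\Theta}$ as follows.

- In the tables $t<t^*$, use the optimal entries for $\Theta$. These have entropy at most $I$.
- Draw $L^2$ independent data sets from $P'_\Theta$, and let $\hat p_{ic}$ be the average of $g_{ic}$ over them. In the remaining tables, set $U_{ic}=1$ exactly when $\hat p_{ic}>1/2$.

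This kernel satisfies $I(\Theta;U)\le(L^2+1)I$.

The excess loss at a cell of the second kind is at most $2|\hat p_{ic}-p_{ic}|$, and $\mathbb E|\hat p_{ic}-\bar g_{ic}|\le1/(2L)$. By (13) and the Cauchy–Schwarz inequality, the expected excess loss in table $t>t^*$ is at most

$$
\frac1L+\sqrt{\frac{2I}{m_t}}\le\frac1L+2^{-(t-t^*)}.
$$

It is at most one in table $t^*$, and zero in the earlier tables. The average over the tables is at most $3/L$. ∎

## Appendix D: Proof of Theorem V.1

In this appendix, write $k=N'$ and $m=N+k$, and set

$$
\xi=\left(\frac{\Gamma^3\log(|\mathcal U|N)}N\right)^{1/4},\qquad
s=\left\lceil\Big(1-\frac\xi\Gamma\Big)\frac N\Gamma\right\rceil,\qquad
j_0=\left\lceil\frac\Gamma{\xi^2}\right\rceil .
$$

We may assume that $k\xi\le c$ for a small constant $c$, since otherwise any output satisfies (10). Then $N\ge\Gamma^3/(2\xi^4)$, and it follows that

$$
j_0+k+1\le\frac s2,\qquad \frac{m}{s-j_0}\le\Gamma+O(\xi),\qquad \frac ks=O(\xi). \tag{14}
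$$

Let $\mathrm{val}(S)\in[0,1]$ be the value of the game on the list $S$.

**Step 1: The risk is controlled by the value of the game.** Since $P'\le\Gamma P$, we can generate each source data set by *marking* it with probability $1/\Gamma$ and drawing it from $P'$, and otherwise drawing it from the residual distribution. By Chebyshev's inequality, at least $s-k$ data sets are marked, except with probability at most $\Gamma^3/(\xi^2N)=O(\xi^2)$.

On this event, let $A$ contain the positions of the target data sets and of the first $s-k$ marked ones. Given the marks, these $s$ data sets are i.i.d. from $P'$ and independent of the others. Conditionally on $(S,A)$, the target positions are therefore a uniform sample from $A$ without replacement. Hence $\mathbb E[\hat{\mathcal E}_A(U)|S,A]\le\mathrm{val}(S)$.

By the sub-Gaussian maximal inequality, the expectation of $\max_u|\hat{\mathcal E}_A(u)-\mathcal E_{P'}(u)|$ is at most $\sqrt{2\log(2|\mathcal U|)/s}=O(\xi)$. Thus

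$$
\mathbb E[\mathcal E_{P'}(U)]\le\mathbb E[\mathrm{val}(S)]+O(\xi). \tag{15}
$$

**Step 2: The list is nearly i.i.d.** Let $h=dP'/dP$. The density of $S$ with respect to $P^m$ is the average of $\prod_{i\in G}h(S_i)$ over all $k$-element sets $G$ of positions. Let $G$ and $G'$ be independent uniform such sets. Since $\mathbb E_P[h^2]\le\Gamma$, the second moment of this density is at most

$$
\mathbb E\big[\Gamma^{|G\cap G'|}\big]\le\big(1+(\Gamma-1)k/m\big)^k\le e^{\Gamma k^2/m}.
$$

The first inequality holds because any $i$ fixed positions all belong to $G'$ with probability at most $(k/m)^i$. The distribution of $S$ is therefore within $O(k\xi^2)$ of $P^m$ in total variation. It remains to prove that

$$
\mathbb E_{S\sim P^m}[\mathrm{val}(S)]\le R_P(k)+O(k\xi). \tag{16}
$$

**Step 3: The game is no harder than the problem with known source.** Let $S\sim P^m$, and draw $A$ from an optimal strategy of the adversary for $S$. Let $V$ minimize $\sum_{i\in A}f_v(S_i)$, and list the data sets in $A$ in uniformly random order as $Y_1,\dots,Y_s$. This sequence is exchangeable given $V$.

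*(a) Conditioning makes the sequence nearly i.i.d.* Define

$$
a_j=\mathbb E\big[D(P_{Y_{j+1}|V,Y_1,\dots,Y_j}\|P)\big],\qquad 0\le j<s.
$$

By exchangeability and convexity of the divergence, $a_j$ is nondecreasing. Summing over the possible sets $A$ shows that $P_{Y_1,\dots,Y_s}\le\binom ms P^s$. The chain rule then gives

$$
\sum_{j<s}a_j\le\log\binom ms+\log|\mathcal U|=O(m).
$$

Consequently, $a_j=O(\Gamma)$ for $j\le s/2$. Since $\sum_{j<j_0}(a_{j+k}-a_j)\le k\,a_{j_0+k-1}$, there is an index $j<j_0$ with $a_{j+k}-a_j=O(k\xi^2)$.

Fix this $j$, and set $\Xi=(V,Y_1,\dots,Y_j)$ and $Q_\Xi=P_{Y_{j+1}|\Xi}$. Given $\Xi$, every later element of the sequence has distribution $Q_\Xi$. Hence

$$
\mathbb E\big[D(P_{Y_{j+1},\dots,Y_{j+k+1}|\Xi}\|Q_\Xi^{k+1})\big]=\sum_{i=0}^k(a_{j+i}-a_j)=O(k^2\xi^2). \tag{17}
$$

*(b) The distribution $Q_\Xi$ is nearly admissible.* Let

$$
O_\Xi=\{x:Q_\Xi(x)>\Gamma P(x)\},\qquad \Delta_\Xi=Q_\Xi(O_\Xi)-\Gamma P(O_\Xi),
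$$

where $O_\Xi$ is taken to be empty at values of $\Xi$ of probability zero. Let $\mathbf i$ be the tuple of positions of $Y_1,\dots,Y_j$. The position of $Y_{j+1}$ is uniform among the other $s-j$ positions in $A$, so

$$
\mathbb E[Q_\Xi(O_\Xi)]=\mathbb P(Y_{j+1}\in O_\Xi)\le\frac1{s-j}\,\mathbb E\Big[\sum_{i\notin\mathbf i}\mathbf 1\{S_i\in O_\Xi\}\Big].
$$

For each fixed pair $(v,\mathbf i)$, the sum

$$
\sum_{i\notin\mathbf i}\big(\mathbf 1\{S_i\in O_{(v,S_{\mathbf i})}\}-P(O_{(v,S_{\mathbf i})})\big)
$$

is centered and $m/4$-sub-Gaussian, as is seen by conditioning on $S_{\mathbf i}$. There are at most $|\mathcal U|m^{j_0}$ such pairs. The maximal inequality and (14) give

$$
\mathbb E[\Delta_\Xi]\le\Big(\frac m{s-j}-\Gamma\Big)_++\frac{\sqrt{m\log(|\mathcal U|m^{j_0})/2}}{s-j}=O(\xi).
$$

Move the excess mass $\Delta_\Xi$ to points where $Q_\Xi<\Gamma P$, whose total spare capacity is $\Gamma-1+\Delta_\Xi$. This gives $Q'_\Xi\in\mathcal B_\Gamma(P)$ at total variation distance $\Delta_\Xi$ from $Q_\Xi$. Together with (17) and Pinsker's inequality, we obtain

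$$
\mathbb E\big[\mathrm{TV}\big(P_{Y_{j+1},\dots,Y_{j+k+1}|\Xi},\ (Q'_\Xi)^{k+1}\big)\big]=O(k\xi). \tag{18}
$$

*(c) Conclusion.* For $\delta>0$, take a rule whose worst-case risk on $\mathcal B_\Gamma(P)$ is at most $R_P(k)+\delta$. Let $\tilde U$ be its output on $Y_{j+1},\dots,Y_{j+k}$. This is a valid strategy for the player. By optimality of the adversary and by exchangeability,

$$
\mathbb E[\mathrm{val}(S)]\le\mathbb E[\hat{\mathcal E}_A(\tilde U)]\le\mathbb E\big[f_{\tilde U}(Y_{j+k+1})-f_V(Y_{j+k+1})\big]+\frac{2k}s .
$$

If the $k+1$ data sets were exactly i.i.d. from $Q'_\Xi$ given $\Xi$, the last expectation would be at most $R_P(k)+\delta$, because $V$ is a function of $\Xi$. By (18), its actual value exceeds this by at most $O(k\xi)$. Letting $\delta\to0$ proves (16). Together with (15) and Step 2, this proves (10). ∎

## Appendix E: Proof of Corollary V.2

It suffices to show that $R_P(N')\le R^\circ(N')+\sqrt{2\log\Gamma/B}$. Given a target data set $X\sim P'$ with $P'\in\mathcal B_\Gamma(P)$, draw a task $T$ from the source posterior $P_{T|X}$. The joint distribution of $(T,X)$ then has density at most $\Gamma$ with respect to the source joint distribution. In particular, the distribution $\tilde P_T$ of $T$ satisfies $\tilde P_T\le\Gamma P_T$.

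Under the source, $f_u(X)-\bar l(u|T)$ is centered and $1/(4B)$-sub-Gaussian. The Donsker–Varadhan inequality therefore gives

$$
\big|\mathbb E_{P'}[f_u(X)]-\mathbb E_{\tilde P_T}[\bar l(u|T)]\big|\le\sqrt{\frac{\log\Gamma}{2B}}\quad\text{for every }u .
$$

Apply the oracle to the $N'$ tasks drawn in this way. Its excess risk under $P'$ exceeds its excess risk under $\tilde P_T$ by at most twice this quantity. ∎
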